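\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathcal{A}}

\theoremstyle{definition}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Ex}[Lem]{Example}

\title{Unrestricted Consumption of a Linear Income under an
Ornstein--Uhlenbeck Discount Rate: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A household with a deterministic linear income maximises its expected
discounted consumption. The short rate is an Ornstein--Uhlenbeck process with a
positive long-term yield, and lump sums are allowed. We give a short proof of
Eisenberg's theorem that a barrier strategy in the short rate is optimal,
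including the form and the regularity of the value function. Each unit of
capital is treated separately, and the barrier appears as the minimum point of
an explicit convex function. We also correct a constant in the equation for the
barrier printed in the arXiv version of Eisenberg's paper.

\medskip\noindent
\textbf{Key words:} consumption, optimal stopping, barrier strategy, short rate,
Ornstein--Uhlenbeck process.

\smallskip\noindent
\textit{2020 Mathematics Subject Classification:} Primary 93E20; Secondary 60G40.
\end{abstract}

\section{Introduction}

In the subtitle of \emph{The Theory of Interest}, Irving Fisher traces interest
to the ``impatience to spend income and opportunity to invest it''. If the
discount rate is a positive constant and utility is linear, impatience prevails
and all income is spent on arrival. If the rate fluctuates and can become
negative, waiting may pay, and one has to decide for how long.

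Eisenberg studied this question for a linear income and an Ornstein--Uhlenbeck
short rate, with bounded consumption rates in \cite{eis1} and with unrestricted
consumption in \cite{eis}. The main result of the latter paper, Proposition~3.3,
assumes a positive long-term yield. It states that one should consume everything
whenever the short rate is at or above a certain barrier, and nothing otherwise,
and it gives the value function and its regularity. The proof treats four
boundary value problems, locates the barrier by analysing a Riccati equation for
a quotient of parabolic cylinder functions, and pastes two functions together.
The resulting candidate is verified through the Hamilton--Jacobi--Bellman (HJB)
equation, with two applications of the Meyer--It\^o formula and a transversality
estimate. The HJB approach is also taken for related models in \cite{em} and,
alongside backward stochastic differential equations, in \cite{eks}. We know of
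no other proof of the result of \cite{eis}.

In this note we use the linearity of the problem. Every unit of capital arrives
at a known time and is consumed at a stopping time, so it suffices to choose the
best stopping time for each unit. This choice is governed by one explicit
function $\psi$. Being a mixture of exponentials, $\psi$ is convex, and its
minimum point is the barrier. Optimality then follows from a pathwise
inequality, and regularity from differentiation under an integral sign. We need
no change of measure, no Riccati equation and no verification theorem, and we
use only the classical It\^o formula. No result of \cite{eis} is assumed.

The two main devices are known. Splitting a monotone control into a family of
stopping times is classical in singular control, see Baldursson and Karatzas
\cite{bk}; controls bounded by an increasing process are studied by Bank
\cite{bank}. Dominating a reward by a positive local martingale is the method of
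Beibel and Lerche \cite{bl}, who consider non-negative discount rates. Our
contribution is to combine these devices with the convexity of $\psi$ and the
monotonicity of the short rate in its initial value.

One point of \cite{eis} has to be corrected. Our barrier is the unique level
satisfying the smooth fit condition imposed there. However, the translation of
that condition into parabolic cylinder functions in \cite{eis} contains a wrong
constant, and the root of the printed equation is not an optimal barrier; see
Remark~\ref{rem:barrier}. All references to \cite{eis} are to the arXiv version
of March 2016.

Section~2 introduces the model and computes the expected discount factor at a
hitting time. Section~3 contains the proof of the theorem and closes with an
example.

\section{The Model}

The accumulated income is $X_t=x+\mu t$, with $x\ge0$ and $\mu>0$. The short rate
and its integral are given by
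\begin{equation}\label{sde}
\md r_t=a(\tilde b-r_t)\md t+\tilde\sigma\md W_t,\quad r_0=r,
\qquad U_t=\int_0^t r_u\md u,
\end{equation}
where $a,\tilde\sigma>0$ and $W$ is a standard Brownian motion with its augmented
filtration. We put
\[
b:=\tilde b-\frac{\tilde\sigma^2}{2a^2},\qquad
m:=\tilde b-\frac{\tilde\sigma^2}{a^2},\qquad
\sigma:=\frac{\tilde\sigma}{\sqrt{2a}},
\]
and assume throughout, as in \cite{eis}, that the long-term yield $b$ is
positive.

A strategy is an adapted, non-decreasing process $C$ with $0\le C_t\le X_t$. As
usual, we take its right-continuous version and set $C_{0-}=0$, so that a lump
sum at time zero is counted. The return of $C$ and the value function are
\[
V^C(r,x)=\mE\Big[\int_{[0,\infty)}e^{-U_t}\md C_t\Big],\qquad
V(r,x)=\sup_C V^C(r,x),\qquad (r,x)\in\R\times\R_+ .
\]

We recall the functions in terms of which $V$ is expressed in \cite{eis}. Fix a
level $c\in\R$ and let $\tau:=\inf\{t\ge0: r_t=c\}$, which is finite a.s.\ by
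recurrence. Set
\begin{align*}
\psi_1(r)&:=\mE[e^{-U_\tau}], & \psi_2(r)&:=\mE[\tau e^{-U_\tau}]
  &&\text{for } r\le c,\\
\phi_1(r)&:=\mE[e^{-U_\tau}], & \phi_2(r)&:=\mE\Big[\int_0^\tau e^{-U_s}\md s\Big]
  &&\text{for } r\ge c,
\end{align*}
and, for a constant $\Delta$,
\begin{equation}\label{GF}
G(r,x):=(x+\Delta)\psi_1(r)+\mu\psi_2(r),\qquad
F(r,x):=x+\mu\phi_2(r)+\Delta\phi_1(r).
\end{equation}
In \cite{eis}, the level and the constant are determined by the smooth fit
conditions
\begin{equation}\label{fit}
\psi_1'(c)=0,\qquad \Delta=\mu\,\frac{\psi_2'(c)-\phi_2'(c)}{\phi_1'(c)},
\end{equation}
where the derivatives are one-sided.

\subsection{The functions $\psi$ and $\phi$}

Consider the classical integrals associated with the Ornstein--Uhlenbeck
process,
\[
h_\pm(r):=\int_0^\infty u^{b/a-1}e^{\pm u(r-m)-\sigma^2u^2/2}\md u .
\]
They converge because $b>0$, and may be differentiated under the integral sign
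any number of times. The functions $h_+,h_+',h_+''$ are positive and increasing,
while $h_->0$ and $h_-'<0$. Define
\[
\psi(r):=e^{-r/a}h_+(r),\qquad \phi(r):=e^{-r/a}h_-(r),\qquad
\mA f:=\frac{\tilde\sigma^2}{2}f''+a(\tilde b-r)f'-rf .
\]
The factor $e^{-r/a}$ is suggested by integrating \eqref{sde}, which gives
\begin{equation}\label{Y}
Y_t:=e^{-U_t-r_t/a}=e^{-r/a}\exp\Big(-\tilde bt-\frac{\tilde\sigma}{a}W_t\Big).
\end{equation}
The supremum over $t\ge0$ of $-\tilde bt-\tilde\sigma W_t/a$, a Brownian motion
with negative drift, is exponentially distributed with parameter
$2a^2\tilde b/\tilde\sigma^2$, see \cite{bs}. This parameter exceeds $1$ because
$b>0$. Hence $\sup_t Y_t$ is integrable.

\begin{Lem}\label{lem:hit}
We have $\mA\psi=\mA\phi=0$. For every level $c$, we have $\psi_1=\psi/\psi(c)$
on $(-\infty,c]$ and $\phi_1=\phi/\phi(c)$ on $[c,\infty)$.
\end{Lem}

\begin{proof}
By the product rule and differentiation under the integral sign,
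\begin{align*}
e^{r/a}\mA\big(e^{-r/a}h_\pm\big)
&=a\sigma^2h_\pm''+a(m-r)h_\pm'-bh_\pm\\
&=-a\int_0^\infty\frac{\partial}{\partial u}
  \Big(u^{b/a}e^{\pm u(r-m)-\sigma^2u^2/2}\Big)\md u=0 .
\end{align*}
By It\^o's formula, $e^{-U_t}\psi(r_t)=Y_th_+(r_t)$ is therefore a local
martingale. If $r\le c$, it is bounded up to time $\tau$ by the integrable
variable $h_+(c)\sup_tY_t$. Optional stopping gives
$\psi(r)=\psi(c)\mE[e^{-U_\tau}]$. For $r\ge c$, the same argument applies with
$h_-$ in place of $h_+$.
\end{proof}

\section{The Optimal Strategy}

We first locate the barrier.

\begin{Lem}\label{lem:min}
The derivative $\psi'$ has exactly one zero $r^*$. It is the strict global
minimum point of $\psi$, and $r^*>0$.
\end{Lem}

\begin{proof}
The function $\psi$ is a mixture, with a positive density, of the exponentials
$e^{(u-1/a)r}$, $u>0$. Thus $\psi''>0$. Since exponents of both signs occur,
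$\psi(r)\to\infty$ as $r\to\pm\infty$. This proves the first two claims. Finally,
$\mA\psi(r^*)=0$ reads $r^*\psi(r^*)=\frac{\tilde\sigma^2}{2}\psi''(r^*)>0$.
\end{proof}

By Lemma~\ref{lem:hit}, $r^*$ is the only level satisfying the first condition in
\eqref{fit}. We take $c=r^*$ and define, for $r\in\R$ and $s\ge0$,
\[
w(r):=\frac{\psi(r\wedge r^*)}{\psi(r^*)},\qquad
g(r):=\int_0^\infty\mE\big[e^{-U_s}w(r_s)\big]\md s,\qquad
\tau_s:=\inf\{t\ge s: r_t\ge r^*\}.
\]
The next lemma is the heart of the proof. It says that a unit of capital
arriving at time $s$ is best consumed at time $\tau_s$.

\begin{Lem}\label{lem:stop}
For every $s\ge0$ and every stopping time $T\ge s$,
\[
\mE\big[e^{-U_T}\one_{[T<\infty]}\big]\le\mE\big[e^{-U_s}w(r_s)\big],
\]
with equality for $T=\tau_s$.
\end{Lem}

\begin{proof}
Restart the short rate at time $s$ from $r_s\wedge r^*$, that is, put
\[
\bar r_t:=r_t-(r_s-r^*)^+e^{-a(t-s)},\qquad t\ge s .
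\]
This process solves the same stochastic differential equation as $\{r_t\}$. Since
$\bar r_t\le r_t$ and $\psi\ge\psi(r^*)$,
\[
e^{-U_t}\le M_t:=\exp\Big(-U_s-\int_s^t\bar r_u\md u\Big)
\frac{\psi(\bar r_t)}{\psi(r^*)},\qquad t\ge s .
\]
As $\mA\psi=0$, the process $M$ is a positive local martingale, and it starts
from $M_s=e^{-U_s}w(r_s)$. Optional stopping and Fatou's lemma give
$\mE[M_T\one_{[T<\infty]}]\le\mE[M_s]$, which proves the inequality.

Moreover, $\mE[e^{-U_{\tau_0}}]=w(r)$ for every initial value $r$. For $r<r^*$
this is Lemma~\ref{lem:hit}, and for $r\ge r^*$ both sides equal $1$. The Markov
property at time $s$ now gives equality for $T=\tau_s$.
\end{proof}

The regularity of the value function will follow from that of $w$ and $g$.

\begin{Lem}\label{lem:reg}
We have $w\in C^1(\R)\cap C^2(\R\setminus\{r^*\})$. The function $g$ is positive,
finite and belongs to $C^2(\R)$.
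\end{Lem}

\begin{proof}
The claim about $w$ follows from $\psi'(r^*)=0$, which also shows that $w'$ is
locally Lipschitz. Since $h_+,h_+',h_+''$ are bounded on $(-\infty,r^*]$, the
functions $w$, $|w'|$ and $|w''|$ are bounded by a multiple of $1+e^{-r/a}$.

Mark the processes started from $r=0$ by a superscript $0$, and put
$B_s:=(1-e^{-as})/a\le1/a$. By the linearity of \eqref{sde},
\[
g(r)=\int_0^\infty\mE[Z_s(r)]\md s,\qquad
Z_s(r):=e^{-U^0_s-rB_s}\,w\big(r^0_s+re^{-as}\big).
\]
For $r$ in a bounded interval, $Z_s$, $|Z_s'|$ and $|Z_s''|$ are at most
$K(e^{-U^0_s}+Y^0_s)$, with a constant $K$ independent of $s$. As $Z_s$ and
$Z_s'$ are locally Lipschitz, their difference quotients obey the same bound.

This bound is integrable with respect to $\md s\otimes\mP$. Indeed,
$\mE[Y_s^0]=e^{-bs}$ by \eqref{Y}. The variable
$U^0_s=\tilde b(s-B_s)+\tilde\sigma\int_0^sB_{s-u}\md W_u$ is Gaussian, with mean
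at least $\tilde b(s-1/a)$ and variance at most $\tilde\sigma^2s/a^2$, so that
$\mE[e^{-U^0_s}]\le e^{\tilde b/a-bs}$.

Finally, for fixed $r$ and $s>0$, the function $Z_s$ is $C^2$ near $r$ except on
the null event $\{r^0_s+re^{-as}=r^*\}$. By dominated convergence, $g$ can be
differentiated twice under the integral sign, and $g''$ is continuous.
\end{proof}

The strategy which consumes all available capital whenever $r_t\ge r^*$, and
nothing otherwise, is
\[
C^*_t:=\sup\{X_s:\ 0\le s\le t,\ r_s\ge r^*\},\qquad \sup\emptyset:=0;
\]
compare \cite[Theorem~2.5]{em} for this way of writing it. It is adapted,
non-decreasing and at most $X_t$. It is also right-continuous: $C^*$ is constant
near $t$ if $r_t<r^*$, and otherwise
$X_t=C^*_t\le C^*_{t+\varepsilon}\le X_{t+\varepsilon}$.

\begin{Prop}[{Eisenberg \cite[Proposition~3.3]{eis}}]\label{main}
Let $a,\tilde\sigma,\mu>0$ and $\tilde b>\tilde\sigma^2/(2a^2)$, and let $r^*>0$
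be the minimum point of $\psi$. Then $C^*$ is optimal, and for all
$(r,x)\in\R\times\R_+$,
\begin{equation}\label{value}
V(r,x)=x\,w(r)+\mu\,g(r)=
\begin{cases}G(r,x)&\text{if } r\le r^*,\\ F(r,x)&\text{if } r\ge r^*.\end{cases}
\end{equation}
Here $G$ and $F$ are given by \eqref{GF} with $c=r^*$ and
$\Delta=\mu g(r^*)\in(0,\infty)$, and this pair $(c,\Delta)$ is the unique
solution of \eqref{fit}. The function $V$ is continuously differentiable on
$\R\times\R_+$, and twice continuously differentiable in $r$ on
$(\R\setminus\{r^*\})\times\R_+$.
\end{Prop}

\begin{proof}
$\bullet$ \emph{Optimality and regularity.} Let $C$ be a strategy. For $y>0$, the
unit of capital with label $y$ arrives at time $s_y$ and is consumed at time
$T_y$, where
\[
s_y:=(y-x)^+/\mu,\qquad T_y:=\inf\{t\ge0: C_t\ge y\}.
\]
We have $\{T_y\le t\}=\{C_t\ge y\}$. Thus $T_y$ is a stopping time, and $\md C$
is the image of Lebesgue measure on $\{y>0:T_y<\infty\}$ under $y\mapsto T_y$.
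Moreover, $C\le X$ implies $T_y\ge s_y$. Tonelli's theorem and
Lemma~\ref{lem:stop} give
\begin{equation}\label{layers}
V^C(r,x)=\int_0^\infty\mE\big[e^{-U_{T_y}}\one_{[T_y<\infty]}\big]\md y
\le\int_0^\infty\mE\big[e^{-U_{s_y}}w(r_{s_y})\big]\md y
=x\,w(r)+\mu\,g(r).
\end{equation}
Now $C^*_t\ge y$ holds exactly when $r_s\ge r^*$ for some $s\in[s_y,t]$. So for
$C=C^*$ we have $T_y=\tau_{s_y}$, and equality holds in \eqref{layers}. Hence
$C^*$ is optimal and $V=xw+\mu g$. The regularity of $V$ follows from
Lemma~\ref{lem:reg}.

\smallskip\noindent
$\bullet$ \emph{The functions $G$ and $F$.} If $r\le r^*$, the strategy $C^*$ pays
nothing before $\tau$ and pays $x+\mu\tau$ at $\tau$. If $r\ge r^*$, it pays $x$
at time zero and then pays at rate $\mu$ until $\tau$. In both cases it starts
afresh at time $\tau$ from the state $(r^*,0)$. The strong Markov property
yields the second equality in \eqref{value}, with $\Delta=V(r^*,0)=\mu g(r^*)$.

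\smallskip\noindent
$\bullet$ \emph{The constant $\Delta$.} For $x=0$, formula \eqref{value} reads
\[
\mu\psi_2=\mu g-\Delta\psi_1\ \text{ on }(-\infty,r^*],\qquad
\mu\phi_2=\mu g-\Delta\phi_1\ \text{ on }[r^*,\infty).
\]
The right-hand sides are differentiable by Lemmas~\ref{lem:hit} and
\ref{lem:reg}. Subtracting the derivatives at $r^*$ and using $\psi_1'(r^*)=0$,
we obtain $\mu\big(\psi_2'(r^*)-\phi_2'(r^*)\big)=\Delta\phi_1'(r^*)$. Since
$\phi'<0$, this is the second condition in \eqref{fit}. The solution of
\eqref{fit} is unique because the first condition forces $c=r^*$.
\end{proof}

The proof is complete. The following two remarks relate the result to the HJB
equation and to the barrier equation of \cite{eis}.

\begin{Rem}
By the Markov property, $e^{-U_t}g(r_t)+\int_0^te^{-U_s}w(r_s)\md s$ is a
martingale. As $g\in C^2(\R)$, It\^o's formula gives $\mA g=-w$. Therefore
$\mu V_x+\mA V=x\mA w$, which equals $0$ for $r<r^*$ and $-rx\le0$ for $r>r^*$.
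Also $V_x=w\ge1$, with equality for $r\ge r^*$. Hence $V$ solves the HJB equation
\[
\max\{\mu V_x+\mA V,\ 1-V_x\}=0\qquad\text{for } r\ne r^* .
\]
\end{Rem}

\begin{Rem}\label{rem:barrier}
Let $D_{-\nu}$ be the parabolic cylinder function. For $\nu>0$ one has
\cite[(12.5.1)]{nist}
\[
\tilde D_\nu(z):=e^{z^2/4}D_{-\nu}(z)
=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-zu-u^2/2}\md u .
\]
The equation $\psi'(r^*)=0$, that is $h_+'(r^*)/h_+(r^*)=1/a$, thus becomes
\[
\frac{\tilde D_{b/a+1}\big(\frac{m-r^*}{\sigma}\big)}
     {\tilde D_{b/a}\big(\frac{m-r^*}{\sigma}\big)}=\frac{\sigma}{b}.
\]
In \cite{eis} this equation appears with $b-r^*$ in place of $m-r^*$. The reason
is that the long-term mean of the short rate after the change of measure in
\cite[Section~2.1]{eis} is taken to be $b$. That change of measure lowers the
drift by $\tilde\sigma^2/a$, so the new mean is in fact $m$. The root of the
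printed equation is therefore $r^*+\tilde\sigma^2/(2a^2)$.

The correction is necessary, since no barrier $c\neq r^*$ is optimal. Indeed,
let $x>0$ and $r\le c\wedge r^*$. Under the barrier $c$, each unit $y\le x$
contributes $\psi(r)/\psi(c)<w(r)$ to the first integral in \eqref{layers}, so
the inequality there is strict.
\end{Rem}

\begin{Ex}
Take the parameters $a=1$, $\tilde\sigma=2$, $\tilde b=4$ of
\cite[Example~3.4]{eis}. Then $b=\sigma^2=2$, $m=0$ and
\[
\psi(r)=\int_0^\infty u\,e^{(u-1)r-u^2}\md u .
\]
Integration by parts turns $\psi'(r)=0$ into
\[
\sqrt{\pi}\,(r^2-2r+2)\,e^{r^2/4}\,\Phi\big(r/\sqrt2\big)=2-r,
\]
where $\Phi$ is the standard normal distribution function. In particular
$r^*<2$, and numerically $r^*\approx0.4936$. The value $2.4936$ reported in
\cite{eis} exceeds this by $\tilde\sigma^2/(2a^2)=2$, in agreement with
Remark~\ref{rem:barrier}.
\end{Ex}

\end{document}
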